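# Two sharp thresholds for Ising dynamics on planar graphs of large degree

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study Ising models on planar graphs of maximum degree $\Delta$, with arbitrary external fields and with couplings of either sign, bounded in absolute value by $\beta$. Hayes's eigenvalue condition gives $O(n\log n)$ mixing of the Glauber dynamics when $\beta\sqrt\Delta$ is a sufficiently small constant.*

*We determine the worst-case behavior asymptotically as $\Delta\to\infty$. There are two thresholds for $\beta\sqrt\Delta$, namely $b_1=0.4974\ldots$ and $b_2=e^{-1/2}=0.6065\ldots$. Below $b_1$ the mixing time is always $O(n\log n)$, and above $b_1$ it can be larger by a power of $n$. Below $b_2$ the mixing time is polynomial for each fixed large $\Delta$, and the partition function has a deterministic approximation scheme. Above $b_2$, approximating the partition function is NP-hard.*

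## 1 Introduction

An *Ising model* on a graph $G=(V,E)$ with $n$ sites is a distribution on $\{-1,1\}^V$ of the form

$$\pi(\sigma)=\frac1Z\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_v h_v\sigma_v\Big).$$

The *Glauber dynamics* repeatedly picks a uniformly random site and resamples its spin given all the others. Its mixing time $\tau(\delta)$, for $\delta\le 1/2$, is the number of steps needed to come within total variation distance $\delta$ of $\pi$ from the worst start.

Let $\mathcal P(\Delta,\beta)$ be the class of models in which $G$ is a simple planar graph of maximum degree at most $\Delta$, all $|J_{uv}|\le\beta$, and the fields are arbitrary.

On general graphs, rapid mixing is guaranteed only for $\beta=O(1/\Delta)$. Hayes [12] showed that the largest eigenvalue of $G$ can take the place of $\Delta$. For planar graphs of large degree this gives $O(n\log n)$ mixing when $\beta\sqrt\Delta<1/\sqrt{12}$. The eigenvalue bound of Dvořák and Mohar [6] raises the constant to $1/\sqrt8$. For trees the exact constant is $1$ [3].

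Two questions remain for planar graphs: where optimal mixing ends, and where efficient approximation ends. We answer both for large $\Delta$. Let $B_1=0.35173\ldots$ solve $2Be^B=1$, and put

$$b_1=\sqrt{B_1e^{-B_1}}=\sqrt2\,B_1=0.4974\ldots,\qquad b_2=e^{-1/2}=0.6065\ldots.$$

**Theorem 1.** *Let $0<\varepsilon\le1/10$ and $\Delta\ge\Delta_0(\varepsilon)$.*

*(a) If $\beta\sqrt\Delta\le(1-\varepsilon)b_1$, every model in $\mathcal P(\Delta,\beta)$ has $\tau(\delta)\le Cn\ln(n/\delta)$, where $C$ depends only on $\varepsilon$.*

*(b) If $\beta\sqrt\Delta\ge(1+\varepsilon)b_1$, the class contains arbitrarily large ferromagnetic models without field for which $\tau(1/4)\ge n^{1+c/\ln\Delta}$, where $c=c(\varepsilon)>0$.*

**Theorem 2.** *Let $0<\varepsilon\le1/10$ and $\Delta\ge\Delta_0(\varepsilon)$.*

*(a) If $\beta\sqrt\Delta\le(1-\varepsilon)b_2$, every model in $\mathcal P(\Delta,\beta)$ has $\tau(\delta)\le n^{O(\Delta)}\ln(2/\delta)$. Moreover, $Z$ has a deterministic fully polynomial approximation scheme whose exponent does not depend on $\Delta$.*

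*(b) If $\beta\sqrt\Delta\ge(1+\varepsilon)b_2$, it is NP-hard to approximate $Z$ within a factor $2$ on $\mathcal P(\Delta,\beta)$.*

EXAMPLE: NESTED CHAINS. One construction explains both constants. Let $\beta=b/\sqrt\Delta$, and give two sites about $\Delta/2$ common neighbors. Planarity lets us join consecutive common neighbors by copies of the same construction. If each copy acts as a coupling $B/2$, the common neighbors form a chain of susceptibility $e^B$. The two original sites then feel a coupling $b^2e^B/2$. The iteration $B\mapsto b^2e^B$, started at $0$, stays bounded exactly when $b\le b_2$. Meanwhile the sum of squared correlations grows by a factor $2b^2e^{2B}$ from one level to the next. At the fixed point this factor passes $1$ when $b=b_1$.

Most of the paper shows that no planar graph is worse. We repeatedly replace a large family of common neighbors by an effective edge, and check a local condition at each step.

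Several tools come from earlier work.

- Lemma 5 is a signed form of the inequality of Ding, Song and Sun [5], proved by their induction.
- The passage from correlations to mixing follows Bauerschmidt and Dagallier [2] and Chen and Eldan [4].
- Proposition 9 is a form of Lis's bound on the Kac–Ward operator [17, 18].
- Proposition 10 is a form of the non-backtracking bound of [21].
- The counting algorithm follows Yin and Zhang [23].
- The reduction combines Barahona's [1] with phase gadgets in the manner of [22, 10].

Guo and Zhang [11] study other planar spin systems without a degree bound. The recent preprint [24] treats the static problem of the largest critical temperature of a planar ferromagnet. It also works with Kac–Ward angles, and an extra angle of $0.015$ for a special neighbor, as in our Lemma 14, appears there too. We use no result from it, but we claim no priority for $b_2$ as a static constant.

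## 2 Main Results

**Definition 3.** A *ferromagnet* $N$ is an Ising model with positive couplings and no field. Parallel edges are allowed. We write $x_e=\tanh J_e$ and $\Gamma_N(y,z)=\mathbf E\,\sigma_y\sigma_z$. For a set $S$ of sites, $\Gamma_S$ refers to the ferromagnet induced on $S$. For $v\notin S$, the vector $J_v$ lists the total coupling between $v$ and each site of $S$.

We use the FKG and Griffiths inequalities freely [9]. The latter say that correlations increase when a positive multiple of a product of spins is added to the exponent. We also use Fisher's bound [8]: $\Gamma(y,z)$ is at most the sum of $\prod x_e$ over self-avoiding paths from $y$ to $z$.

The upper bounds come from the following theorem, proved in Section 3.

**Theorem 4.** *Let $0<\varepsilon\le 1/10$ and $\Delta\ge\Delta_0(\varepsilon)$. Let $G$ be a simple planar graph of maximum degree at most $\Delta$, with graph distance $d$, all couplings equal to $\beta$, and no field.*

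*(a) If $\beta\sqrt\Delta\le(1-\varepsilon)b_2$, then $\Gamma_G(y,z)\le100\,(1.01)^{-d(y,z)/2}$ for all $y,z$.*

*(b) If $\beta\sqrt\Delta\le(1-\varepsilon)b_1$, then $\sum_z\Gamma_G(y,z)^2e^{\varepsilon d(y,z)/10}\le C(\varepsilon)$ for all $y$.*

### Signs and fields

**Lemma 5.** *In an Ising model with couplings $J$ and any fields,*

$$|\mathrm{Cov}(\sigma_y,\sigma_z)|\le\tfrac12\big|\mathbf E[\sigma_y\mid\sigma_z=1]-\mathbf E[\sigma_y\mid\sigma_z=-1]\big|\le\Gamma(y,z),$$

*where $\Gamma$ refers to the ferromagnet with couplings $|J|$.*

*Proof.* The first inequality is immediate. For the second, we show that for all field vectors $g,h$ and every site $o$,

$$\big|\mathbf E_{J,g+h}\,\sigma_o-\mathbf E_{J,g-h}\,\sigma_o\big|\le2\,\mathbf E_{|J|,|h|}\,\sigma_o. \tag{1}$$

The lemma follows by taking $h$ supported on $z$ and letting $h_z\to\infty$.

Induct on the number of sites, and then on the size of the support of $h$. The case $h=0$ is trivial. Choose $v$ with $h_v\ne0$. Replacing $\sigma_v$ by $-\sigma_v$ if necessary, assume $h_v>0$, and put $\Theta=e^{2h_v}$. Let $R_0\le R_\infty$ be the right side of (1) with $h_v$ replaced by $0$ and by $\infty$.

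Put $\xi=\Pr_{g+h}(\sigma_v=-1)$ and $\eta=\Pr_{g-h}(\sigma_v=1)$. The difference in (1) is an affine function $D(\xi,\eta)$, whose coefficients do not depend on $g_v,h_v$. We have $|D(0,0)|\le R_\infty$. This is trivial if $o=v$. Otherwise it follows by induction on $V\setminus\{v\}$, with $h_u$ replaced by $h_u+J_{uv}$, and Griffiths' inequality.

If we set $h_v=0$ and vary $g_v$, the point $(\xi,\eta)$ traces a curve

$$C_k=\{(1-\xi)(1-\eta)=k^2\xi\eta\}.$$

By induction, $|D|\le R_0$ on $C_k$, and hence on its closed convex hull. This hull contains $C_{k'}$ for all $k'$ between $k$ and $1$. Let $k_0\ge1$ be the value of $k$ for $|J|$, $|h|$ and $g=0$. The induction hypothesis with $o=v$, at the point $\xi=\eta$, gives $k\le k_0$. The right side of (1) equals

$$rR_0+(1-r)R_\infty,\qquad r=\frac{1+k_0}{1+k_0\Theta}.$$

The actual point $(\xi,\eta)$ lies on $C_{k\Theta}$. If it is in the hull, we are done. Otherwise it is $r'$ times a point of $C_{k'}$, where $k'=\max(k,1)$ and $r'<1$. The positive numbers $r'/\xi-1$ and $r'/\eta-1$ have product $k'^2$. Adding $1-r'$ to each makes the product $(r'k\Theta)^2$. By Cauchy–Schwarz,

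$$k'+1-r'\le r'k\Theta\le r'k'\Theta.$$

Thus $r'\ge(1+k')/(1+k'\Theta)\ge r$, and $|D|\le r'R_0+(1-r')R_\infty$ proves (1). □

**Observation 6.** *In a ferromagnet $N$, for $v\notin\{y,z\}$,*

$$\Gamma_N(y,z)\le\Gamma_{N-v}(y,z)+\Gamma_N(y,v)\Gamma_N(v,z). \tag{2}$$

*If $y\in S$ and $o\notin S$, then*

$$\Gamma_N(o,y)\le\sum_{v\notin S}\Gamma_{S\cup v}(y,v)\,\Gamma_N(o,v),\qquad \Gamma_{S\cup v}(y,v)\le(\Gamma_SJ_v)(y). \tag{3}$$

*Proof.* For (2), apply Lemma 5 conditionally on $\sigma_v=1$. By the same lemma, the function $\sum_v\Gamma_{S\cup v}(y,v)\sigma_v-\mathbf E[\sigma_y\mid\sigma_{S^c}]$ is increasing. It has mean zero, so FKG gives the first part of (3). Finally, $\Gamma_{S\cup v}(y,v)$ is the mean of $\sigma_y$ on $S$ in the field $J_v$. Turn this field on linearly and integrate the covariance bound. □

### From correlations to mixing

Say that $\pi$ *tensorizes with constant $A$* if $\mathrm{Ent}_\pi f\le A\sum_v\mathbf E_\pi\mathrm{Ent}_vf$ for all $f\ge0$. Here $\mathrm{Ent}_v$ is entropy conditional on the spins other than $\sigma_v$. This property passes to products with the same constant. It makes each Glauber step contract relative entropy by $1-1/(An)$.

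For our models, tensorization implies

$$\tau(\delta)=O(An\ln(n/\delta)). \tag{4}$$

Indeed, after $\lceil n\ln(2n/\delta)\rceil$ steps every site has been updated, except with probability $\delta/2$. Given such an update order, the probability of ending at $\sigma$ is at most $\prod_v\max\pi(\sigma_v\mid\text{neighbors})$. Also $\pi(\sigma)$ is at least the product of the corresponding minima. The ratio is at most $\exp(4\beta\sum_v\deg v)\le e^{24n}$. So the relative entropy is at most $24n$, and Pinsker's inequality gives (4).

**Lemma 7** (Chen and Eldan [4]). *Let $K$ be positive semidefinite, and let $\pi_{t,g}\propto\pi\cdot\exp(-t\sigma^{\mathsf T}K\sigma/2+g\cdot\sigma)$. Suppose $\mathrm{Cov}(\pi_{t,g})\preceq U$ for all $t\in[0,1]$ and all $g$, and put $a=\|K^{1/2}UK^{1/2}\|$. Then $\pi$ is a mixture of the measures $\pi_{1,g}$ such that $\mathbf E_g\mathrm{Ent}_{\pi_{1,g}}f\ge e^{-a}\mathrm{Ent}_\pi f$ for all $f\ge0$.*

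The quantity $\mathbf E_\pi\mathrm{Ent}_vf$ is concave in $\pi$. So if every $\pi_{1,g}$ tensorizes with constant $A$, then $\pi$ does with constant $e^aA$.

*Proof of Theorem 1(a).* Fix an ordering of $V$, and let $d_z(y)$ be the distance from $y$ to $z$ in the subgraph induced on $\{v:v\ge z\}$. By [13], a planar graph has an ordering such that, for all $y$ and $r$,

$$|\{z\le y:d_z(y)\le r\}|\le\tbinom{r+2}2(2r+1).$$

(The ordering constructed there does not depend on $r$.)

Put $T(y,z)=\Gamma_{\{v\ge z\}}(y,z)$ for $y\ge z$, and $T(y,z)=0$ otherwise. Iterating (2) gives $\Gamma_G\le TT^{\mathsf T}$ entrywise. Apply Cauchy–Schwarz, and Theorem 4(b) in each induced subgraph:

$$\|T^{\mathsf T}f\|^2\le C(\varepsilon)\sum_z\sum_{y\ge z}e^{-\varepsilon d_z(y)/10}f(y)^2\le C'(\varepsilon)\|f\|^2.$$

Hence $\|\Gamma_G\|\le C'(\varepsilon)$.

The coupling matrix has $\|J\|\le2\beta\sqrt{3\Delta}=O(1)$ by [12, Corollary 17]. Use Lemma 7 with $K=J+\|J\|I$. The measure $\pi_{t,g}$ has couplings $(1-t)J$, so Lemma 5 allows $U=C'(\varepsilon)I$. Each $\pi_{1,g}$ is a product measure. Thus $\pi$ tensorizes with a constant depending only on $\varepsilon$, and (4) applies. □

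*Proof of Theorem 2(a).* We may assume $G$ is connected. There is a union $P$ of two shortest paths whose removal leaves components of at most $2n/3$ sites [16]. Let $J_P$ be the matrix of couplings on edges meeting $P$. Let $\Pi$ be the coordinate projection onto $P$ and its neighbors.

Only $O(\Delta(r+1))$ of these sites lie within distance $r$ of any given site. So Theorem 4(a) gives $\|\Pi\Gamma_G\Pi\|=O(\Delta)$. Use Lemma 7 with

$$K=J_P+\|J_P\|\Pi,\qquad U=O(\Delta)\Pi+2n(I-\Pi).$$

This removes the edges meeting $P$ at a cost of $e^{O(\Delta)}$ in the tensorization constant. Recursing on the components gives the constant $n^{O(\Delta)}$, and (4) applies.

To approximate the marginal at $v$, fix all spins at distance greater than $r$ from $v$ to be $+1$. By Lemma 5 and Theorem 4(a), the error is at most $100n(1.01)^{-r/2}$. A planar ball of radius $r$ has treewidth $O(r)$ [20], so the resulting marginal can be computed in time $2^{O(r)}\mathrm{poly}(n)$. Take $r=O(\ln(n/\delta))$ and fix the spins one at a time, each to the value estimated to be likelier. Fixing a spin only changes the fields on a subgraph. The product of the estimated marginals gives the probability of one configuration, and hence $Z$, within a factor $1\pm\delta$. □

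### Two local conditions

**Definition 8.** A *weighting* gives each edge $e=yz$ two positive numbers $w_{y,e},w_{z,e}$ with $w_{y,e}w_{z,e}\ge x_e^2$. The *angle* of a weight $w$ is $\arctan w$, and its *load* is $w/(1+w)$.

**Proposition 9.** *Join two new vertices $u,v$ to a ferromagnet $N$ by edges, called ports, so that the result is planar. Give each port $e$ a weight $\omega_e>0$. Let $\lambda\ge1$, and suppose $N$ has a weighting with $w_{y,e}w_{z,e}\ge\lambda^2x_e^2$. Suppose that at each site of $N$ the angles of the edges and ports sum to at most $\pi/2$.*

*Assign numbers $f_e\ge0$ to the ports of $u$, and let $f(y)$ be their sum at $y$. Then*

$$\sum_{e=zv}\omega_e\lambda^{2\rho(z)}(\Gamma_Nf)(z)^2\le\sum_{e=yu}\frac{f_e^2}{\omega_e},$$

*where $\rho(z)$ is the distance in $N$ from $z$ to the neighbors of $u$. Components containing no such neighbor are omitted.*

*Proof.* We first need a discrete Wirtinger inequality. If $X_k=-X_0$ and $\sum_{j=1}^k\arctan w_j\le\pi/2$, then

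$$\sum_jw_j(X_j+X_{j-1})^2\le\sum_j(X_j-X_{j-1})^2/w_j. \tag{5}$$

To see this, interpolate from $X_{j-1}$ to $X_j$ by a solution of $F''=-F$ on an interval of length $2\arctan w_j$. Integration by parts shows that $2\int(F'^2-F^2)$ is the right side of (5) minus the left. The function $F$ is antiperiodic on an interval of length at most $\pi$, so its Fourier series shows that this integral is nonnegative.

We apply (5) to the observable of Kadanoff and Ceva [15]. Give the ports of $u$ parameters $x_e=tf_e$, with $t$ small, and those of $v$ parameters $x_e=0$. Let $\gamma$ be the set of edges crossed an odd number of times by a curve that starts in a fixed face at $v$. Writing $\sigma_e$ for the product of the two spins of $e$, define

$$X(y,\gamma)=\frac{\sum_\sigma\sigma_y\sigma_u\prod_{e\notin\gamma}(1+x_e\sigma_e)\prod_{e\in\gamma}(1-x_e\sigma_e)}{\sum_\sigma\prod_e(1+x_e\sigma_e)}.$$

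For an end $y$ of $e$, take a curve ending in a face at $e$. Let $P_{y,e}$ be the absolute value of this expression with the factor of $e$ omitted from the numerator. Two curves with the same end face give sets $\gamma$ that differ by an edge cut. Flipping the spins on one side of the cut shows that $P_{y,e}$ does not depend on the curve.

Now extend a curve once around a site $y$ of $N$. Flipping $\sigma_y$ shows that $X(y,\gamma)$ returns with the opposite sign. When the curve crosses $e=yz$, the two successive values have half-sum $\pm P_{y,e}$ and half-difference $\pm x_eP_{z,e}$. So (5), with ports included, gives

$$\sum_{e=yz}w_{y,e}P_{y,e}^2\le\sum_{e=yz}x_e^2P_{z,e}^2/w_{y,e}.$$

Multiply by $\lambda^{2\rho(y)}$ and sum over $y$. For an edge of $N$, each term on the right is at most a term on the left at the other end. Dropping these leaves

$$\sum_{e=zv}\omega_e\lambda^{2\rho(z)}P_{z,e}^2\le t^2\sum_{e=yu}f_e^2P_{u,e}^2/\omega_e.$$

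Expanding the products shows $P_{u,e}\le1$. For a port $e=zv$, the curve need only cross ports of $v$. Hence $P_{z,e}=\mathbf E\,\sigma_z\sigma_u=t(\Gamma_Nf)(z)+O(t^2)$. Let $t\to0$. □

**Proposition 10.** *Given parameters $x_e\in(0,1)$ and a weighting, let $H_y$ be $1$ minus the total load at $y$. Suppose all $H_y>0$. Let $\Lambda(y,z)$ be the sum of $\prod x_e$ over non-backtracking walks from $y$ to $z$. Then $\Lambda$ is finite, and for $h\ge0$ the vector $a=\Lambda h$ satisfies*

$$\sum_yH_ya(y)^2\le\sum_yh(y)a(y).$$

*Proof.* First suppose $\Lambda$ is finite. For $e=yz$, let $\xi$ and $\eta$ be the contributions to $a(y)$ and $a(z)$ from walks not beginning with $e$. Then $a(y)=\xi+x\eta$ and $a(z)=\eta+x\xi$, where $x=x_e$. Splitting walks by their first edge gives

$$\sum_ya(y)^2-\sum_yh(y)a(y)=\sum_{e=yz}\big(x\eta\,a(y)+x\xi\,a(z)\big).$$

We may assume the weights of $e$ are $w$ and $x^2/w$. The inequality now follows from the identity

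$$\frac{w}{1+w}a(y)^2+\frac{x^2}{w+x^2}a(z)^2-x\eta\,a(y)-x\xi\,a(z)=\frac{(1-x^2)(w\xi-x\eta)^2}{(1+w)(w+x^2)}.$$

For finiteness, replace $x$ by $tx$. The entries of $\Lambda$ are rational power series in $t$ with nonnegative coefficients, so each blows up at its radius of convergence. The inequality bounds them uniformly for $t\le1$ while they all converge. Hence they converge at $t=1$. □

## 3 Application to Planar Graphs

We prove both parts of Theorem 4 together. Take $B=1$ for (a) and $B=B_1$ for (b). By monotonicity assume $\beta^2=(1-\varepsilon)^2Be^{-B}/\Delta$. Put

$$\mu=\frac{(1-\varepsilon)B}{\Delta},\qquad L=2\lceil\ln^2\Delta\rceil,\qquad M=4L^2.$$

Thus

$$e^B\beta^2=(1-\varepsilon)\mu. \tag{6}$$

Let $\kappa=1+\varepsilon/2$ if $B=1$, and $\kappa=2$ if $B=B_1$. Asymptotic notation refers to $\Delta\to\infty$ with $\varepsilon$ fixed.

**Observation 11.** *Suppose any two vertices of a simple planar graph have fewer than $k$ common neighbors. Then its edges split into a forest and a graph of maximum degree at most $D=6k+12$.*

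*Proof.* Ignore isolated vertices. We claim that there is a leaf, or an edge whose ends both have degree at most $D$. Suppose not, and call the $h$ vertices of degree greater than $D$ high. By Euler's formula:

- at most $3h$ edges join two high vertices;
- at most $6h$ edges meet the other vertices of degree at least three;
- the vertices of degree two join at most $3h$ distinct pairs of high vertices.

The high degrees therefore sum to at most $6h+6h+6kh$, a contradiction.

Repeatedly remove such an edge, putting leaf edges into the forest. Each vertex meets at most $D$ of the other removed edges. □

**Definition 12.** A *reduced graph* is a ferromagnet drawn in the plane on a subset of $V$. It has two kinds of edge, with at most one of each kind between any two sites.

- A *raw edge* is an edge of $G$. It has coupling $\beta$ and *mass* $\mu$ at each end.
- A *bond* joins sites at distance at most $2$ in $G$. It has masses $m,m'\ge L\mu$ at its ends, and coupling at most $\sqrt{mm'}$.

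Some sites are marked as *retired*. Any two raw neighbors of a retired site must have fewer than $M$ common raw neighbors. The total mass is at most $(1-\varepsilon/2)B$ at a retired site, and at most $(1-\varepsilon)B$ at any other site.

The graph $G$ itself is reduced. Parallel bonds can be merged by adding their couplings and masses, by Cauchy–Schwarz.

Fix one or two *protected* sites, whose correlations we wish to bound.

**Definition 13.** A *lens* with *poles* $u,v$ is a closed disc, bounded by a raw cycle $uw_1vw_M$, that contains exactly $M$ common raw neighbors $w_1,\dots,w_M$ of $u$ and $v$. Its interior must contain no protected site. The *middle* sites $w_i$ are numbered in their planar order. The *slab* $S(i,j)$ is the set of sites strictly inside the cycle $uw_ivw_j$. A *cell* is the inside of a cycle $uw_ivw_{i+1}$.

Consider a lens that is minimal under inclusion. Then:

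$$\text{an interior site is joined to any other site by fewer than $M$ raw paths of length two within the lens.} \tag{7}$$

Let $S$ be one of its slabs. Split the raw edges within $S$ by Observation 11, and root the forest. Call a site of $S$ *free* if it is a raw neighbor of a pole or has a bond to a middle site. Call a raw edge *negligible* if it is outside the forest, or joins a free site to its parent. The other raw edges within $S$ are *tree edges*.

Each site has $O(\Delta/L)$ bonds, and the neighbors of a site of $S$ lie in at most two adjacent closed cells. Together with (7), this shows that each site has $O(M+\Delta/L)$ free children. Give edges outside the forest weight $\beta$ at both ends. Give the other negligible edges weight $L^{-1/2}$ at the child and $\beta^2L^{1/2}$ at the parent. The negligible edges then have total weight $o(1)$ at every site.

Let $s_u(S)$ and $t_u(S)$ be the total masses at $u$ of its raw edges and of its bonds into $S$. Put

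$$m_u(S)=s_u(S)+t_u(S),\qquad c_u(S)=\Big(1-\frac\varepsilon2\Big)s_u(S)+\Big(\frac1\kappa+\frac\varepsilon{10}\Big)t_u(S).$$

**Lemma 14.** *Every slab $S$ of a minimal lens satisfies:*

*(i) $\langle J_u,\Gamma_SJ_v\rangle\le\sqrt{c_u(S)c_v(S)}$;*

*(ii) $\sum_{w_i\in S}(\Gamma_SJ_u)(w_i)^2\le10c_u(S)$, and likewise for $v$;*

*(iii) $\Gamma_S(w_i,w_j)\le2^{-\lfloor|i-j|/19\rfloor}$ for $w_i,w_j\in S$.*

*Proof.* We apply Proposition 9 with $\lambda=1$, using the edges from the poles as ports. Put $p=1/\cosh B$ and $\alph{}a=\arctan e^{-B}$, which we write as $\alpha$. Let $\ell(m)=\ell(0)+pm$ be the tangent at $B/2$ to the concave function $\arctan\tanh m$. Then $\ell(0)>0$ and

$$2\ell(0)+pB+2\alpha=\pi/2. \tag{8}$$

Start with the following weights, where $m$ is the mass at the end concerned.

| Edge | Weights |
|---|---|
| tree edge | $p\mu$ at the parent, $e^{-B}/p$ at the child |
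| bond with no middle end | $m$ at each end |
| bond with one middle end | $pm$ at the middle end, $m/p$ at the other |
| bond between two middle sites | $\tan\ell(m)$ at each end |
| bond port | $\kappa m$ |
| raw port | $\tan\alpha$ |

Tree edges satisfy Definition 8 by (6). Bonds between middle sites do too: $\ln\tan\ell(m)$ is convex in $\ln m$, so

$$\tan\ell(m)\tan\ell(m')\ge\tan^2\ell(\sqrt{mm'})\ge\tanh^2\sqrt{mm'}.$$

We make two adjustments, described for $u$ and also made for $v$.

*First*, suppose $B=1$. Call a non-middle raw neighbor of $u$ *special* if it has bonds to two middle sites. By planarity each cell has at most one. Give its raw port angle $0.392$. At each of the two middle sites, add $0.015$ to the weight of the bond, and subtract $0.015$ from the angle of the raw port to $u$.

*Second*, if a middle site has a bond to $u$, reset the angle of its raw port to $u$ to $0.1$.

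**Angles at middle sites.** A middle site has bonds to at most two other middle sites. By (8), its angle sum before adjustment is at most $\pi/2-p\varepsilon B/2+o(1)$, provided that bond ports are counted as $pm$. The first adjustment does not increase the sum.

Since $\arctan y\le0.6y+0.2$ for $y\ge0$, a bond port exceeds $pm$ by at most $0.2$ when $B=1$. When $B=B_1$, the excess is at most $(2-p)B<0.38$. The second adjustment covers this excess, because in the two cases

$$0.1+0.03+0.2<\alpha=0.3525\ldots\qquad\text{and}\qquad0.1+0.38<\alpha=0.613\ldots.$$

**Angles at other sites.** Such a site has at most one edge that is a raw port or a tree edge to its parent. If $B=B_1$, its angle sum is at most $0.65+2B+o(1)<\pi/2$.

Let $B=1$, so that $p=0.648\ldots$, and note that $\kappa$ times the total mass is at most $1$. A site that is not free has angle sum at most

$$\arctan(e^{-1}/p)+1+o(1)<1.52. \tag{9}$$

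A bond to a middle site has angle at most $m+0.2$. So a free site that is not special has sum at most $\max(1.4,\ \alpha+1.2)+o(1)<\pi/2$.

At a special site we can lower the two bond weights. Let the masses be $m$ there and $m'$ at the middle site. Since $\tanh^2y\le y^2/(1+2y^2/3)$, the weight needed is at most

$$\frac{mm'}{(1+2mm'/3)(pm'+0.015)}\le\frac m{(0.805+0.1\sqrt m)^2}=:W(m).$$

We have $W'(m)=0.805/(0.805+0.1\sqrt m)^3$, so $\arctan W(m)-m$ is concave. At $m=0.36$ its value is below $0.08845$ and its derivative lies in $(0,0.011)$. At $m=0.3721$ its derivative is negative. Its maximum is therefore below $0.0886$. The angle sum is at most

$$0.392+1+2(0.0886)+o(1)=1.5692+o(1)<\pi/2.$$

**Cost of the ports.** Call $J_e^2/\omega_e$ the cost of a port $e$. A raw port of angle $\alpha$ costs $(1-\varepsilon)\mu$, by (6). For $B=1$ we have

$$\cot(\alpha-0.015j)\le e+0.138j\quad(j=0,1,2),\qquad\cot(0.392)+2(0.138)<2.7<e.$$

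So the first adjustment does not increase the total cost. The second costs $O(\beta^2)$ for each bond at $u$, hence $O(t_u(S)/L)$ in all. Bond ports cost at most $t_u(S)/\kappa$. The ports of $u$ thus cost at most $c_u(S)$, and similarly for $v$.

Proposition 9 and Cauchy–Schwarz now give (i). Every raw port has weight at least $1/10$, which gives (ii).

The middle sites are cut vertices of $S$, so correlations multiply along them. Take $f$ to be the indicator of $20$ consecutive middle sites, and let $\gamma$ be the correlation between the first and the last. Proposition 9 gives $2(20\gamma)^2\le200$. Hence $\gamma\le1/2$, and (iii) follows. □

**Lemma 15.** *A minimal lens has slabs $S\subset S^+$ with the following properties. Write $z,z'$ for the middle sites bounding $S$, and $m_u=m_u(S)$.*

*(i) The sites $z,z'$ lie in $S^+$. Their indices are at least $L/2$ from each other and from those bounding $S^+$. At both sites, $(\Gamma_{S^+}J_u)^2=O(m_u/L)$, and likewise for $v$.*

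*(ii) There is a reduced graph on the sites outside $S$ in which all their pair correlations are at least as large as before.*

*(iii) In it, the pole $u$ has lost its edges into $S$ and gained bond mass $c_u(S)+\varepsilon m_u/10$, and likewise for $v$. The sites $z,z'$ become retired and each gains bond mass $\varepsilon B/2$. No other mass is added.*

*Proof.* Let $S_k=S(kL,M-kL)$ for $1\le k\le L+1$. Each has at least $L^2$ middle sites. The products $m_u(S_k)m_v(S_k)$ are nonincreasing and lie in $[\mu^2,1]$. So for some $k\le L$, the product falls by a factor of at most $2$ from $S_k$ to $S_{k+1}$.

Put $S^+=S_k$. By Lemma 14(ii) and averaging, we can choose $z$ with index in $[(k+\frac12)L,(k+1)L]$, and $z'$ in the symmetric range, so that (i) holds.

Summing out the spins of $S$ produces an even interaction on $\{u,v,z,z'\}$. Up to a constant it is

$$\sum_{\{y,y'\}}F_{yy'}\sigma_y\sigma_{y'}+F_4\,\sigma_u\sigma_v\sigma_z\sigma_{z'}.$$

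Take mixed differences, interpolating the pole spins over $[-1,1]$, and apply Lemma 5. This gives

$$F_{uv}\le\langle J_u,\Gamma_SJ_v\rangle,\qquad F_{zu}\le(\Gamma_{S^+}J_u)(z),\qquad|F_{zz'}|+|F_4|\le\xi:=\operatorname{artanh}\Gamma_{S^+}(z,z').$$

The middle bound has analogues for $zv$, $z'u$ and $z'v$. Raise each coefficient to its bound. By Griffiths' inequality, applied before summing out $S$, this increases correlations.

Next replace $\xi(\sigma_z\sigma_{z'}+\sigma_u\sigma_v\sigma_z\sigma_{z'})$ by three edges $zu,z'u,zv$ of coupling $\beta$. To justify this, fix a pair of sites. Let $\gamma_0$ be their correlation with neither interaction present, and $\gamma_1$ the same correlation conditioned on the four spins being equal.

Expand each added factor as a constant plus a multiple of the indicator that its product of spins equals $1$. This writes either measure as a mixture of conditioned measures, each with correlation in $[\gamma_0,\gamma_1]$.

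- In the first mixture, the terms with any conditioning have total weight at most $4\xi$.
- In the second, the term with all three conditions has weight at least $\tanh^3(\beta)/8$. Here we use that four spins of a ferromagnet agree with probability at least $1/8$.

By Lemma 14(iii), $\xi=e^{-\Omega(L)}$. So the replacement increases the correlation.

Now merge the new couplings between $z$ and $u$ with their raw edge. The result has coupling $O(\sqrt{m_u/L})$, since $m_u\ge L^2\mu$. Declare it a bond with mass $\varepsilon B/4$ at $z$ and $\varepsilon m_u/20$ at $u$. Do the same for $zv,z'u,z'v$. Declare the new coupling between the poles a bond with masses $c_u(S),c_v(S)$, as Lemma 14(i) permits. Draw it in the vacated slab, and merge any parallel bonds.

The mass at a pole has not increased, because $c_u(S)+\varepsilon m_u/10\le m_u$. Being middle sites, $z$ and $z'$ were not retired before. Their remaining raw neighbors are interior to the lens, so (7) allows them to be retired now. No raw edges are created, so previously retired sites still satisfy Definition 12. □

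Apply Lemma 15 until no lens remains. In the final graph any two sites have fewer than $3M$ common raw neighbors. Otherwise there would be three discs with disjoint interiors, each holding $M$ of them, and one would avoid the protected sites. So Observation 11 applies to the final graph. We weight its edges as in a slab with no ports, middle sites or free sites.

*Proof of Theorem 4(a).* Protect $y$ and $z$. By (9), every angle sum in the final graph is below $1.52$. Multiply all weights by $1.01$, and attach ports of weight $1/100$ at $y$ and $z$. The sums remain below $\pi/2$.

Distances have shrunk by a factor of at most two, and correlations have only increased. Proposition 9 with $\lambda=1.01$ gives the result. □

### Squared correlations

Now let $B=B_1$, and put $q=e^{-B}=2B=0.7034\ldots$. Protect a single site $o$, let $\theta=\varepsilon/20$, and in the current reduced graph put

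$$a(y)=e^{\theta d(o,y)}\Gamma(o,y).$$

We keep track of deleted sites by coefficients $r_y\ge0$, which satisfy

$$r_y+(1+q)s_y+qt_y\le(1+q)B-\varepsilon B. \tag{10}$$

Here $s_y$ and $t_y$ are the total raw mass and bond mass at $y$.

**Lemma 16.** *Assume (10). Let $S,S^+$ be as in Lemma 15, and let $w,w'$ be the middle sites bounding $S^+$. Then*

$$\sum_{y\in S}r_ya(y)^2\le\sum_{x\in\{u,v\}}\big(s_x(S)+0.3\,t_x(S)\big)a(x)^2+e^{-\Omega(L)}\big(a(w)^2+a(w')^2\big).$$

*Proof.* We use Proposition 10 with a new weighting. Let $\ell(m)=\ell(0)+qm$ now be the tangent at $B/2$ to $(1-e^{-2m})/2$, which is the load of the weight $\tanh m$. Then $2\ell(0)=1-q-qB>0$. Keep the weights on negligible edges, and use the following on the others.

| Edge | Weights |
|---|---|
| tree edge | $\mu q^2/(1-q)$ at the parent, $(1-q)/q$ at the child |
| bond with no middle end | $m$ at each end |
| bond with one middle end | $qm$ at the middle end, $m/q$ at the other |
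| bond between two middle sites | $\ell(m)/(1-\ell(m))$ at each end |

As in Lemma 14, these form a weighting by (6) and logarithmic convexity. Since $2q^2<1$, a tree edge has load at most $(1+q)\mu$ at the parent.

Give each port $e$ a load $\nu_e$, equal to $B/2$ for a raw port and to $m$ for a bond port. As an exception, if a middle site has a bond to a pole, its raw port to that pole has load $0.07$. We claim that at every site

$$r_y+\text{total load, including ports}\le1-\varepsilon B+o(1). \tag{11}$$

There are three cases, in each of which we use (10) and omit the term $-\varepsilon B+o(1)$.

- *The site is not free.* Its parent edge has load $1-q$, and each bond has load at most its mass. The total is at most $(1-q)+(1-q)B+(1+q)B=1$.
- *The site is free but not middle.* Each of its at most two bonds to middle sites has load $m/(q+m)\le m+(1-\sqrt q)^2$. The load $1-q$ of the previous case is replaced by at most $B/2+2(1-\sqrt q)^2<0.23<1-q$.
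- *The site is middle.* Counting bond ports as $qm$, the total is at most $2\ell(0)+B+(1+q)B=1$. A bond port adds at most $(1-q)B<B/2-0.07$, which the exception covers.

Multiply all $x_e$ and all edge weights by $e^{2\theta}$. By (11), $H_y$ still exceeds $r_y$ plus the port loads by at least $\varepsilon B/4$. Edges join sites at distance at most $2$ in $G$, so Fisher's bound gives

$$e^{\theta d(y,y')}\Gamma_S(y,y')\le\Lambda(y,y').$$

The same holds for $S^+$, and in both slabs $\|\Lambda\|=O(1)$ by Proposition 10.

Put $h=e^{2\theta}\big(a(u)J_u+a(v)J_v\big)$ and $\tilde a=\Lambda h$. By (3), on $S$ we have $a\le\tilde a+\eta$, where $\|\eta\|=O(a(z)+a(z'))$. For a port $e=yu$,

$$e^{2\theta}J_e\,a(u)\tilde a(y)\le\nu_e\tilde a(y)^2+\frac{e^{4\theta}J_e^2}{4\nu_e}a(u)^2.$$

Insert this into Proposition 10. By (6), an ordinary raw port has $J_e^2/(4\nu_e)=(1-\varepsilon)\mu$. The exceptional raw ports contribute $O(t_u(S)/L)$. Hence

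$$\sum_{y\in S}r_y\tilde a(y)^2\le e^{4\theta}\sum_{x\in\{u,v\}}\Big((1-\varepsilon)s_x(S)+\big(\tfrac14+o(1)\big)t_x(S)\Big)a(x)^2.$$

Finally, apply (3) to $S^+$, with Lemmas 15(i) and 14(iii). This gives

$$a(z)^2+a(z')^2\le O(m_u/L)\,a(u)^2+O(m_v/L)\,a(v)^2+e^{-\Omega(L)}\big(a(w)^2+a(w')^2\big).$$

The lemma follows from $(\tilde a+\eta)^2\le(1+\varepsilon/10)\tilde a^2+(1+10/\varepsilon)\eta^2$. □

*Proof of Theorem 4(b).* Start with $r_y=\varepsilon B/4$ for all $y$. Whenever a slab is deleted, increase $r_u,r_v,r_w,r_{w'}$ by the coefficients in Lemma 16. Then $\sum_yr_ya(y)^2$ never decreases.

We check that (10) persists. Initially its left side is at most $\varepsilon B/4+(1+q)(1-\varepsilon)B$. It can change in three ways.

- A pole gains bond mass at most $s_u(S)+0.52\,t_u(S)$. Its left side therefore changes by at most $(0.3-0.48q)\,t_u(S)\le0$.
- Retirement happens at most once, and adds at most $q\varepsilon B/2$.
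- A site serves as $w$ or $w'$ at most $\Delta^2$ times, since each time one of its raw neighbors loses a raw edge. This adds $o(1)$ in total.

So (10) always holds.

In the final graph the first case of (11) applies to every site. Proposition 10 then gives $\sum_ya(y)^2=O(1)$ there. Since $r_y<1$, the initial sum is $O(1)$ as well. □

## 4 Matching Lower Bounds

Let $D_0$ consist of two isolated terminals. To form $D_{k+1}$, give two terminals $m=\lfloor\Delta/2\rfloor-1$ common neighbors, and join each consecutive pair of these by a copy of $D_k$. All couplings are $\beta=b/\sqrt\Delta$. These graphs are planar with maximum degree at most $\Delta$, and their terminals lie on the outer face. Summing out the other spins of $D_k$ leaves a coupling $K_k$ between its terminals, which is nondecreasing in $k$.

Let $X$ be the total spin of a free chain of $m$ sites with coupling $K$. Its $2\times2$ transfer matrix shows that

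$$\ln\mathbf E\,e^{tX/\sqrt m}\to t^2e^{2K}/2\qquad(m\to\infty), \tag{12}$$

locally uniformly in $t$ and $K$. By convexity the derivatives in $t$ also converge. Since $K_{k+1}=\frac12\ln\mathbf E\,e^{2\beta X}$ with $K=K_k$, for fixed $k$ we get

$$2K_{k+1}=b^2e^{2K_k}+o(1). \tag{13}$$

*Proof of Theorem 1(b).* First take $b=(1+\varepsilon)b_1$. Then $b^2e^B>B$ on $[0,B_1]$. By (13) there is $k_0=k_0(\varepsilon)$ with $2K_k\ge B_1$ for all $k\ge k_0$.

Work in $D_{j+k_0}$, which has $n\le3m^{j+k_0}$ sites. For $i\le j$, let $T_i$ be the sum, over the nested copies of $D_{j+k_0-i}$, of the average of their two terminal spins. Given its terminals, the chain in each copy is independent of everything outside that copy. By symmetry,

$$\mathbf E[T_{i+1}\mid T_i]=\gamma_iT_i$$

for a constant $\gamma_i$. By (12) and Griffiths' inequality, $\gamma_i\ge(2-o(1))\beta me^{B_1}$. Hence

$$\gamma_i^2/m\ge(2-o(1))b^2e^{2B_1}=(1+\varepsilon)^2-o(1)\ge1+\varepsilon.$$

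It follows that $\mathrm{Var}\,T_j\ge\frac12(1+\varepsilon)^jm^j$.

For $j\ge1$, $T_j$ is a sum of at most $m^j$ spins with coefficients at most $1$. Its Glauber Dirichlet form is thus at most $m^j/n$. So the relaxation time is at least $\frac12n(1+\varepsilon)^j$, which proves the claim for large $j$. Increasing $\beta$ only increases $\mathrm{Var}\,T_j$. □

Now let $b>b_2$. Then $b^2e^B-B$ has a positive minimum, so (13) makes $K_k$ as large as we please. Use only $\lfloor\Delta/4\rfloor$ common neighbors at the top level. For suitable $k$ and all large $\Delta$, this gives a fixed gadget with terminal coupling $K\ge2$. Reversing the signs at one terminal gives $-K$.

So any planar model of maximum degree $4$ with couplings $\pm K$ can be simulated in $\mathcal P(\Delta,\beta)$, and this multiplies $Z$ by a known factor. Lowering $\beta$ slightly, we may assume it is rational.

Let $Q_T$ be the cylindrical grid $\mathbb Z_T\times\{1,\dots,T\}$ with couplings $K$ and no field. Draw it with $\mathbb Z_T\times\{1\}$ as its outer boundary. For $r$ dividing $T$, with $T\ge 2r$, call every $r$th boundary site a *pin*. Let $\phi^2$ be the correlation of two consecutive pins, with $\phi>0$.

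**Observation 17.** *The number $\phi$ is bounded below by a positive constant. For every set $I$ of pins of even size,*

$$\mathbf E\prod_{y\in I}\sigma_y=\phi^{|I|}+O(T^22^{-r}).$$

*Proof.* Put a sign $\zeta_i$ outside each boundary edge, and a free sign on each bounded face. Give every edge separating opposite signs the weight $\tanh K$. Let $F(\zeta)$ be the logarithm of the total weight. The high-temperature expansion gives

$$\mathbf E\prod_{y\in I}\sigma_y=e^{F(\zeta)-F(\mathbf 1)},$$

where $\zeta$ changes sign exactly at $I$.

The face signs form an Ising model with $x_e=e^{-2K}\le e^{-4}$, in which $\zeta$ acts as a field. All bounded faces have degree $4$, except one of degree $T$ at the far end of the cylinder. Let $\nabla_iF$ be the change in $F$ when $\zeta_i$ goes from $-1$ to $1$. By Lemma 5 and Fisher's bound, altering $\zeta$ at distance at least $j$ from $i$ changes $\nabla_iF$ by $O(2^{-j})$.

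The function $F$ is invariant under rotations, reflections and $\zeta\mapsto-\zeta$. Reflecting about $i$ and then negating reverses the sign of $\nabla_iF$. So if a sign change is at distance at least $j$ from all the others, moving it one step changes $F$ by $O(2^{-j})$. Summing over $j$ shows that $\ln\phi=O(1)$.

Move one sign change until it is at distance $r$ from the next, and then cancel the two. Up to $O(T2^{-r})$, the first operation does not change $F$, and the second changes it by $-2\ln\phi$. Repeating this proves the formula. □

*Proof of Theorem 2(b).* Computing the independence number $\alpha(Y)$ of a cubic planar graph $Y$ is NP-hard [19]. Let $Y$ have $\nu$ vertices, and put $x=\tanh K$. By the lower bound on $\phi$, we can choose $k=O(\nu)$ so that

$$A:=k\operatorname{artanh}(x\phi^2)\ge3\nu+2K.$$

Replace each vertex of $Y$ by a copy of $Q_T$, where $T=5kr$. Replace each edge by $k$ noncrossing edges of coupling $-K$ between distinct pins. In each copy put a field $-K$ on $l\le2k$ further pins, with $l$ chosen so that

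$$A':=l\operatorname{artanh}(x\phi)\in[2A,\,2A+K].$$

The resulting graph is planar with maximum degree $4$. Both $\phi$ and the partition function of $Q_T$ can be computed in polynomial time, since $Q_T$ is planar and has no field [7].

Up to a known factor, $Z$ is the expectation, over independent copies of $Q_T$, of a product of $O(k\nu)$ terms $1-x\sigma_y\sigma_z$ and $1-x\sigma_y$. Expand the product and apply Observation 17. If $r$ is a large enough multiple of $k\nu$, then with relative error $o(1)$ we may treat the pins of copy $v$ as independent with mean $\phi\chi_v$. Here the $\chi_v$ are independent uniform signs.

Write $I=\{v:\chi_v=1\}$, and let $e(I)$ be the number of edges of $Y$ within $I$. Then $Z$ is $1+o(1)$ times a known multiple of

$$\sum_I\exp\big(\lambda|I|-4A\,e(I)\big),\qquad\lambda=6A-2A'\in[A,2A].$$

Since $|I|-e(I)\le\alpha(Y)$, this sum lies between $e^{\lambda\alpha(Y)}$ and $2^\nu e^{\lambda\alpha(Y)}$. As $\lambda\ge3\nu$, an estimate of $Z$ within a factor $2$ determines $\alpha(Y)$. □

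## 5 Further Discussion

Hayes observed that optimal mixing can persist beyond uniqueness of the Gibbs measure. On planar graphs of large degree there is a further separation. Optimal mixing ends at $b_1$, where squared correlations stop being uniformly summable. Individual correlations continue to decay, and approximation remains efficient, until $b_2$. Beyond that point weak edges can simulate strong ones.

Our results are asymptotic in $\Delta$. They do not give the exact thresholds for a fixed degree, and they do not cover $\beta\sqrt\Delta=b_i+o(1)$. Between $b_1$ and $b_2$, the exponent in our mixing bound grows with $\Delta$, although that of the counting algorithm does not. We do not know whether this growth is necessary. Finally, the hardness proof uses couplings of both signs together with fields. Ferromagnets whose fields all have one sign admit efficient randomized approximation at every temperature [14].
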